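\documentclass[journal,10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket,cite}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qav}{\overline{\mathcal{Q}}}
\newcommand{\Qtw}{\mathcal{Q}_{\leftrightarrow}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\NQS}{\mathcal{N}_{\mathrm{QS}}}
\newcommand{\LB}{\mathcal{Q}^{\mathrm{LB}}_{\mathrm{QS}}}
\newcommand{\UB}{\mathcal{Q}^{\mathrm{UB}}_{\mathrm{QS}}}
\newcommand{\rC}{\mathsf{C}}
\newcommand{\rE}{\mathsf{E}}
\newcommand{\rX}{\mathsf{X}}
\newcommand{\rZ}{\mathsf{Z}}

\begin{document}

\title{Capacity Bounds for the Quantum SWITCH of Qubit Pauli Channels: A Counting Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
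\maketitle

\begin{abstract}
The quantum SWITCH sends a message through two channels in a superposition of their two orders. For two qubit Pauli channels, with the control prepared in $\ket{+}$ and measured by the receiver, Caleffi, Simonov and Cacciapuoti stated closed-form lower and upper bounds on the quantum capacity. We give a short proof that uses only linear algebra and the law of large numbers. The key fact is that a qubit whose phase is flipped by a fair coin carries no entanglement, which limits the number of phase-error patterns that any protocol can survive. We prove both bounds for the quantity evaluated in the original argument, the average capacity of the two heralded components, and also for the two-way assisted capacity. The upper bound holds for the unassisted capacity as well, with a strong converse. The lower bound, however, is false in general for the unassisted capacity: for bit- and phase-flip channels with error probabilities $1/2$ it equals $1/4$, while we show that this capacity is below $0.104$.
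\end{abstract}

\begin{IEEEkeywords}
Quantum Capacity, Quantum Switch, Quantum Path, Pauli Channel, Strong Converse.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}

Two noisy channels in cascade transmit no more than the worse of the two. This limit can be exceeded on a \emph{quantum path}, where a control qubit places the two orders of the channels in superposition. The device that does so is the quantum SWITCH~\cite{CDPV}.

The main result of Caleffi, Simonov and Cacciapuoti~\cite[Props.~3 and~4]{CSC} is a pair of bounds, $\LB$ and $\UB$, on the capacity of the SWITCH channel $\NQS$ formed from two arbitrary qubit Pauli channels. Their derivation combines two substantial theorems of quantum Shannon theory with long computations on Choi matrices. Yet the noise of $\NQS$ consists of three classical bits: a bit flip, a phase flip, and a flag seen by the receiver. We show that both bounds are conditional Shannon entropies of these bits, and that counting error patterns proves them.

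The statement needs one correction. The argument of~\cite{CSC} bounds the average
\begin{equation}\label{eq:avg}
\Qav(\NQS)=p_-\Q(\NQS^-)+p_+\Q(\NQS^+)
\end{equation}
of the capacities of the two components heralded by the flag, and identifies it with the unassisted capacity $\Q(\NQS)$. The two can differ, because the sender must encode without knowing the flag. We prove both bounds for~\eqref{eq:avg}, and the upper bound for $\Q(\NQS)$. We do not prove the lower bound for $\Q(\NQS)$ in general, because it is false.

\subsection{Related Work}

The coherent information of the SWITCH was evaluated in~\cite{SEC} for bit- and phase-flip channels, and in~\cite{Wu} for identical Pauli channels. Both works write the SWITCH as a flagged mixture of Pauli channels, as we do.

We know of three existing routes to an upper bound such as $\UB$. The first, taken in~\cite{CSC}, is the theorem of~\cite{PLOB}. It rests on teleportation simulation and on the monotonicity, subadditivity and asymptotic continuity of the relative entropy of entanglement. It was extended to mixtures of channels in~\cite{PLB} and to a strong converse in~\cite{WTB}, so our upper bound for assisted protocols also follows from known results. The second route passes to a degradable extension, and uses the additivity and concavity of its coherent information~\cite{SS,PK}.

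The third route is the closest to ours. Renes~\cite{Renes} and Tomamichel, Berta and Renes~\cite{TBR} reduce the converse for the dephasing channel to a classical hypothesis test, following~\cite{PPV,Rains}. They treat non-adaptive codes, first proving a general quantum hypothesis-testing bound and then simplifying it by symmetry. We make the comparison directly on the classical noise, a device also used in quantum metrology~\cite{DKG}. No optimization over inputs then arises, and adaptive protocols need no extra step.

For achievability we use the hashing argument of~\cite{BDSW,Got}. It is not new, and we include its proof so that no coding theorem is assumed. Sorting entangled pairs by an announced flag is also standard; see~\cite{Mar} for its use with a SWITCH of lossy channels.

\subsection{Outline and Contribution}

For two qubit Pauli channels and the control state $\ket{+}$:
\begin{itemize}
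\item we prove that $\Qav(\NQS)$ and the two-way assisted capacity lie between $\LB$ and $\UB$, and that $\Q(\NQS)\le\UB$, with no von Neumann entropy, entanglement measure or additivity theorem;
\item we disprove $\Q(\NQS)\ge\LB$ for bit- and phase-flip channels with error probabilities $1/2$.
\end{itemize}

Sec.~\ref{sec:pre} gives the definitions. Sec.~\ref{sec:sw} reduces the SWITCH to classical noise and states the two counting bounds, which are proved in Appendices~\ref{app:a} and~\ref{app:b}. Sec.~\ref{sec:main} derives the main theorem from them, and this completes the proof. The remaining material is not needed for it. Sec.~\ref{sec:bp} contains the counterexample, Sec.~\ref{sec:choi} recovers the general bounds of~\cite{CSC} beyond Pauli noise, and Sec.~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Systems are finite-dimensional, logarithms are binary, and $H$ is the Shannon entropy. We write $[t]_+=\max\{0,t\}$.

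\subsection{Quantum Capacity}

\begin{defin}[Protocol]
An $(n,k)$ protocol uses a channel $\N$ $n$ times and ends with a state $\omega$ of $k$ qubits at the sender and $k$ at the receiver. Its fidelity is $F=\bra{\Phi_k}\omega\ket{\Phi_k}$, where $\ket{\Phi_k}$ consists of $k$ Bell pairs. The parties start with no shared entanglement. An \emph{unassisted} protocol consists of a state preparation by the sender and a decoding by the receiver. A \emph{two-way assisted} protocol may use any local operations and classical communication (LOCC) before, between and after the channel uses.
\end{defin}

\begin{defin}[Capacity]
The capacities $\Q(\N)$ and $\Qtw(\N)$ are the suprema of the rates $\lim k/n$ attained with $F\to1$ by unassisted and two-way assisted protocols, respectively. Thus $0\le\Q\le\Qtw$.
\end{defin}

This $\Q$ is the entanglement-generating capacity adopted in~\cite{CSC}. By the coding theorem~\cite{Dev},
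\begin{equation}\label{eq:lsd}
\Q(\N)=\lim_{n\to\infty}\tfrac1n I_c(\N^{\otimes n}).
\end{equation}
Here $I_c$ is the maximum of $S(B)-S(RB)$ over pure states of the input and a reference $R$, with $B$ the output and $S$ the von Neumann entropy. The main proof does not use~\eqref{eq:lsd}. Sec.~\ref{sec:choi} gives a direct proof for readers who take~\eqref{eq:lsd} as the definition.

\subsection{Flagged Pauli Channels}

For $e=(x,z)\in\mathbb F_2^2$ let $\sigma_e=X^xZ^z$. For a string of labels, $\sigma_e$ denotes the tensor product.

\begin{defin}[Flagged Pauli channel]
Let a flag $\rC$ with finitely many values and an error $\rE=(\rX,\rZ)\in\mathbb F_2^2$ have joint law $P$. The associated flagged Pauli channel is
\begin{equation}\label{eq:flag}
\N(\rho)=\sum_{c,e}P(c,e)\,\sigma_e\rho\,\sigma_e^\dagger\otimes\ket{c}\!\bra{c}.
\end{equation}
Its component $\N^c$ is the Pauli channel with error law $P(\cdot\,|c)$, and $p_c=\Pr[\rC=c]$. Flags with $p_c=0$ are omitted.
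\end{defin}

\section{Quantum Paths via Quantum Switch}\label{sec:sw}

Let $\mathcal D$ and $\mathcal E$ have Kraus operators $D_u$ and $E_v$. Their SWITCH acts on the message and the control qubit with Kraus operators
\[
W_{uv}=E_vD_u\otimes\ket0\!\bra0+D_uE_v\otimes\ket1\!\bra1 .
\]
The channel $\NQS$ prepares the control in $\ket+$, applies the SWITCH, and gives the receiver the message and the outcome of measuring the control in the basis $\ket\pm$.

\begin{lem}\label{lem:sw}
Let $\mathcal D$ and $\mathcal E$ be qubit Pauli channels with error laws $p^{\mathcal D}$ and $p^{\mathcal E}$. Draw $u\sim p^{\mathcal D}$ and $v\sim p^{\mathcal E}$ independently. Then $\NQS$ is the flagged Pauli channel with $\rE=u+v$, and with $\rC=+$ or $-$ according as $\sigma_u$ and $\sigma_v$ commute or anticommute.
\end{lem}
\begin{IEEEproof}
If $\sigma_u\sigma_v=\pm\sigma_v\sigma_u$, then
\[
W_{uv}\ket\psi\ket+=\sqrt{p^{\mathcal D}_up^{\mathcal E}_v}\;\sigma_v\sigma_u\ket\psi\ket\pm ,
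\]
and $\sigma_v\sigma_u$ equals $\sigma_{u+v}$ up to a sign.
\end{IEEEproof}

It remains to bound the capacities of~\eqref{eq:flag}.

\begin{prop}\label{prop:low}
Every flagged Pauli channel satisfies
\[
\Q(\N)\ge 1-H(\rE|\rC).
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:a}.
\end{IEEEproof}

\begin{prop}\label{prop:up}
Every flagged Pauli channel satisfies
\[
\Qtw(\N)\le 1-H(\rZ|\rX,\rC).
\]
At any larger rate, the fidelity of two-way assisted protocols tends to zero (strong converse).
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:b}.
\end{IEEEproof}

\section{Pauli Channels}

\subsection{Arbitrary Pauli Channels}\label{sec:main}

With the random variables of Lemma~\ref{lem:sw}, set
\begin{align}
\LB&=\sum_{c=\pm}p_c\,\bigl[1-H(\rE|\rC=c)\bigr]_+,\label{eq:LB}\\
\UB&=1-H(\rZ|\rX,\rC).\label{eq:UB}
\end{align}

\begin{theo}\label{th:main}
For any two qubit Pauli channels,
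\begin{align}
\LB\le{}&\Qav(\NQS)\le\UB,\label{eq:t1}\\
\LB\le{}&\Qtw(\NQS)\le\UB,\label{eq:t2}\\
[1-H(\rE|\rC)]_+\le{}&\Q(\NQS)\le\UB.\label{eq:t3}
\end{align}
\end{theo}
\begin{IEEEproof}
Each component is a flagged Pauli channel with a constant flag. Applying Propositions~\ref{prop:low} and~\ref{prop:up} to each, and averaging, gives~\eqref{eq:t1}. Applying them to $\NQS$ gives~\eqref{eq:t3} and the upper bound in~\eqref{eq:t2}.

It remains to check that $\Qtw\ge\Qav$. The sender transmits halves of $n$ Bell pairs, and the receiver announces the flags. Teleporting a qubit through a pair hit by $\sigma_e$ applies $\sigma_e$ to that qubit, since $\sigma_e$ commutes with the Pauli correction up to a sign. So the pairs flagged $c$ provide independent uses of $\NQS^c$. For any $\delta>0$ there are at least $n(p_c-\delta)$ of them with probability tending to one. Coding separately for each $c$ attains every rate below $\Qav$.
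\end{IEEEproof}

\begin{table}[t]
\centering
\caption{The law $P(c,e)$ given by Lemma~\ref{lem:sw}.}\label{tab}
\begin{tabular}{cccc}
\toprule
Error & $(x,z)$ & $c=+$ & $c=-$\\
\midrule
$I$ & $(0,0)$ & $1-\tilde p+\eta$ & $0$\\
$Z$ & $(0,1)$ & $\tilde p_Z-\eta_{XZ}-\eta_{YZ}$ & $\eta_{XY}$\\
$X$ & $(1,0)$ & $\tilde p_X-\eta_{XY}-\eta_{XZ}$ & $\eta_{YZ}$\\
$Y$ & $(1,1)$ & $\tilde p_Y-\eta_{XY}-\eta_{YZ}$ & $\eta_{XZ}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}
The bounds~\eqref{eq:LB} and~\eqref{eq:UB} are exactly those of~\cite[Props.~3 and~4]{CSC}. In the notation used there, for distinct $\alpha,\beta\in\{X,Y,Z\}$, $\eta_{\alpha\beta}$ is the probability that the two errors are $\alpha$ and $\beta$ in either order, and $\tilde p_\alpha$ is the probability that exactly one of them is $\alpha$. With $\eta=\eta_{XY}+\eta_{XZ}+\eta_{YZ}=p_-$ and $\tilde p=\tilde p_X+\tilde p_Y+\tilde p_Z$, the law $P$ is as in Table~\ref{tab}. Writing $\varphi(t)=t\log t$,
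\begin{align*}
\LB&=\sum_c\Bigl[p_c-\varphi(p_c)+\sum_e\varphi\bigl(P(c,e)\bigr)\Bigr]_+,\\
\UB&=1+\sum_{c,e}\varphi\bigl(P(c,e)\bigr)-\sum_{c,x}\varphi\bigl(P(c,x)\bigr).
\end{align*}
Inserting the table gives the two closed forms term by term, after $\varphi(\eta_{XY})$ cancels in the second line.
\end{rem}

\begin{rem}
The lower bound in~\eqref{eq:t3} equals $\LB$ unless one of the numbers $1-H(\rE|\rC=\pm)$ is positive and the other negative. Outside this case, both bounds of~\cite{CSC} hold for $\Q(\NQS)$ too.
\end{rem}

\subsection{Bit- and Phase-Flip Channels}\label{sec:bp}

Let $\mathcal D$ apply $X$ with probability $p$, and let $\mathcal E$ apply $Z$ with probability $q$. Write $H_2$ for the binary entropy.

\begin{cor}
For these channels,
\begin{align*}
\LB&=pq+\bigl[1-pq+H_2(pq)-H_2(p)-H_2(q)\bigr]_+,\\
\UB&=1-(1-p)H_2(q).
\end{align*}
\end{cor}
\begin{IEEEproof}
The bits $\rX$ and $\rZ$ are independent, and $\rC=-$ exactly when both equal $1$. Hence $H(\rE|\rC)=H_2(p)+H_2(q)-H_2(pq)$, all of which comes from $\rC=+$. The flag reveals $\rZ$ when $\rX=1$ and says nothing about it when $\rX=0$, so $H(\rZ|\rX,\rC)=(1-p)H_2(q)$.
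\end{IEEEproof}

The next result shows that $\LB$ cannot be used as the lower bound in~\eqref{eq:t3}.

\begin{prop}\label{prop:cx}
For $p=q=\frac12$,
\[
\Q(\NQS)\le\frac{2-\log3}{4}<0.104<\frac14=\LB .
\]
In particular, $\Q(\NQS)\ne\Qav(\NQS)$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:c}.
\end{IEEEproof}

\begin{rem}
The formula for erasure channels in~\cite[Sec.~IV]{CSC} is a separate claim. It also relies on identifying $\Q$ with $\Qav$, and we do not assert it.
\end{rem}

\section{Choi-Stretchable Channels}\label{sec:choi}

Appendix~\ref{app:b} replaces the noise by one that destroys entanglement. The entropic form of this step also covers the general bounds of~\cite[Props.~1 and~2]{CSC}. A channel is \emph{entanglement-breaking} if its output is always separable from any reference, and $S(\cdot\|\cdot)$ denotes the relative entropy.

\begin{prop}\label{prop:ent}
Let $\N(\rho)=\mathcal T(\rho\otimes\pi)$ for a channel $\mathcal T$ and a state $\pi$. If $\bar\pi$ is a state such that $\rho\mapsto\mathcal T(\rho\otimes\bar\pi)$ is entanglement-breaking, then $I_c(\N^{\otimes n})\le nS(\pi\|\bar\pi)$ for all $n$.
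\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:d}.
\end{IEEEproof}

Let $\N=\sum_cp_c\,\N^c\otimes\ket c\!\bra c$, where the $\N^c$ are arbitrary channels and the $p_c$ do not depend on the input. Product inputs in~\eqref{eq:lsd} give $\Qav(\N)\ge\sum_cp_c[I_c(\N^c)]_+$, which is~\cite[Prop.~1]{CSC} for $\Qav$.

Suppose also that each $\N^c$ is Choi-stretchable, that is, implemented by LOCC from its Choi state $\rho_c$. For separable states $\zeta_c$, take $\pi=\bigoplus_cp_c\rho_c$ and $\bar\pi=\bigoplus_cp_c\zeta_c$. Since LOCC preserves separability, Proposition~\ref{prop:ent} gives
\[
\Q(\N)\le\sum_cp_c\inf_{\zeta_c}S(\rho_c\|\zeta_c).
\]
Applied to each component, it gives the same bound on $\Qav(\N)$. This is~\cite[Prop.~2]{CSC} under either reading.

\begin{rem}
If~\eqref{eq:lsd} is taken as the definition of $\Q$, then~\eqref{eq:t1} and~\eqref{eq:t3} still need no coding theorem. For a flagged Pauli channel, a Bell-pair input gives $S(B)=1+H(\rC)$ and $S(RB)=H(\rC,\rE)$, because the Bell states are orthonormal. This is the bound of Proposition~\ref{prop:low}. For the upper bound, apply Proposition~\ref{prop:ent} to the classical states $\pi=P$ and $\bar\pi(c,x,z)=\frac12P(c,x)$, for which $S(\pi\|\bar\pi)=1-H(\rZ|\rX,\rC)$.
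\end{rem}

\section{Conclusions}\label{sec:con}

For two qubit Pauli channels, the bounds of~\cite{CSC} follow from one Kraus identity and two counts of error patterns. Both hold for the averaged and the two-way assisted capacities. For the unassisted capacity the upper bound always holds, while the lower bound can fail when the hashing rates of the two components have opposite signs.

\appendices

\section{Proof of Proposition~\ref{prop:low}}\label{app:a}

In this appendix and the next, $c,e,x,z$ are strings of length $n$, and $P$ denotes the product law.

Let $h=H(\rE|\rC)$. We may assume $h<1$. Fix a small $\delta>0$ and put $k=\lfloor n(1-h-2\delta)\rfloor$. The list
\[
T_c=\{e:P(e|c)\ge2^{-n(h+\delta)}\}
\]
has at most $2^{n(h+\delta)}$ elements, and $\Pr[e\notin T_c]\to0$ by the law of large numbers.

Let $G$ be a uniformly random Clifford unitary on $n$ qubits. Then $G^\dagger\sigma_eG\propto\sigma_{g(e)}$ for a linear bijection $g$ of $\mathbb F_2^{2n}$. The Clifford group is transitive on nonzero labels: single-qubit gates turn every nontrivial factor into $Z$, and CNOT and swap gates then leave one $Z$ on the first qubit. So, for $e\neq0$, the label $g(e)$ is uniform among the nonzero labels.

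The sender applies $G$ to halves of $k$ Bell pairs and $n-k$ ancillas in state $\ket0$, and transmits these $n$ qubits. The receiver applies $G^\dagger$ and measures the ancillas in the computational basis. The outcome $s(e)$ is the bit-flip part of $g(e)$ on the ancillas. As $s$ is linear, for $e'\ne e$ we have
\[
\Pr_G[s(e')=s(e)]=\frac{2^{n+k}-1}{2^{2n}-1}\le2^{k-n}.
\]
If exactly one $e'\in T_c$ matches the outcome, the receiver undoes $\sigma_{g(e')}$ on the remaining $k$ qubits. This restores the Bell pairs whenever $e\in T_c$ and no other element of $T_c$ matches. By the union bound,
\[
\mathbb E_G[1-F]\le\Pr[e\notin T_c]+2^{n(h+\delta)+k-n}\to0 .
\]
For each $n$, some fixed $G$ does at least as well as the average. Letting $\delta\to0$ completes the proof.

\section{Proof of Proposition~\ref{prop:up}}\label{app:b}

Fix a two-way assisted $(n,k)$ protocol. Let $f(c,x,z)\in[0,1]$ be its fidelity when, for each $i$, the $i$-th channel use applies $X^{x_i}Z^{z_i}$ and outputs the flag $c_i$. This is defined for all strings, including those of probability zero. The final state is linear in each channel use, so
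\[
F=\sum_{c,x,z}P(c,x,z)\,f(c,x,z).
\]

Now fix $c$ and $x$, and let $z$ be uniform. The map $\rho\mapsto\frac12(\rho+Z\rho Z)$ is a measurement in the computational basis. Each channel use can therefore be carried out by sending one classical bit. The whole protocol is then LOCC, and it ends in a mixture of pure product states. By the Cauchy--Schwarz inequality, every such state $\ket\alpha\ket\beta$ has fidelity $2^{-k}|\sum_j\alpha_j\beta_j|^2\le2^{-k}$. Hence
\begin{equation}\label{eq:count}
\sum_zf(c,x,z)\le2^{n-k}\qquad\text{for all }c,x.
\end{equation}

For $t>0$, split the sum for $F$ according to whether $P(z|c,x)>t$. Using $f\le1$ on that part and~\eqref{eq:count} on the rest,
\[
F\le\Pr\bigl[P(z|c,x)>t\bigr]+t\,2^{n-k}.
\]
Let $h=H(\rZ|\rX,\rC)$, $\delta>0$ and $t=2^{-n(h-\delta)}$. The first term tends to zero by the law of large numbers. If $k\ge n(1-h+2\delta)$, the second is at most $2^{-n\delta}$. So $F\to0$ at every rate above $1-h$.

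\section{Proof of Proposition~\ref{prop:cx}}\label{app:c}

Here we use~\eqref{eq:lsd} and data processing, which states that no channel increases the relative entropy~\cite{Wil}. The reduction to conditional mutual informations follows the idea of~\cite{SSW}.

By Lemma~\ref{lem:sw}, $\NQS$ applies $Y$ with probability $\frac14$ and
\[
\mathcal P(\rho)=\tfrac13(\rho+X\rho X+Z\rho Z)
\]
with probability $\frac34$, and the flag tells which. Dilate $\mathcal P$ to an isometry from $A$ to an output $B'$ and an environment $E'$. The channel to the environment is
\[
\hat{\mathcal P}(\rho)=\tfrac13\sum_{K,L\in\{I,X,Z\}}\operatorname{Tr}[K\rho L]\,\ket K\!\bra L .
\]
We need two facts. First, $\hat{\mathcal P}(I_2/2)=I_3/3$. Second, $\mathcal P$ can be obtained from $\hat{\mathcal P}$ by a further channel. Indeed, $\mathcal P$ is the average of $\frac12(\rho+X\rho X)$, $\frac12(\rho+Z\rho Z)$ and $\frac12X(\rho+Y\rho Y)X$, so it measures its input and prepares a state from the outcome. In one dilation the environment holds that outcome and can prepare the same state, and all dilations agree up to an isometry on the environment.

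Dilate the $i$-th use of $\NQS$ as $A_i\to B_iE_i$, with a copy of the flag in both $B_i$ and $E_i$. Take any pure input on $RA^n$, and put $V_i=B_1\cdots B_{i-1}E_{i+1}\cdots E_n$. Purity and a telescoping sum give
\begin{align}
2\bigl[S(B^n)&-S(RB^n)\bigr]=I(R;B^n)-I(R;E^n)\nonumber\\
&=\sum_{i=1}^n\bigl[I(R;B_i|V_i)-I(R;E_i|V_i)\bigr].\label{eq:tel}
\end{align}
Fix $i$, drop the index, and consider the state of $RVA$ after all the other uses. The $i$-th flag is independent of this state, so the $i$-th term equals $\frac14a+\frac34d$, where
\[
a=I(R;A|V),\qquad d=I(R;B'|V)-I(R;E'|V).
\]
By the second fact and data processing, $d\le0$. The term is therefore at most $\frac14(a+d)$.

Let $W$ purify $RVA$. Complementary parts of a pure state have equal entropy, so $a+d=\gamma(V)+\gamma(W)$, where
\[
\gamma(V)=S(A|V)+S(B'|V)-S(E'|V).
\]
We have $S(B'|V)\le1$. By the first fact and data processing,
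\begin{align*}
\log3-S(E'|V)&=S\bigl(\rho_{E'V}\,\big\|\,\tfrac{I_3}{3}\otimes\rho_V\bigr)\\
&\le S\bigl(\rho_{AV}\,\big\|\,\tfrac{I_2}{2}\otimes\rho_V\bigr)=1-S(A|V).
\end{align*}
Thus $\gamma(V)\le2-\log3$, and likewise for $W$. Each term of~\eqref{eq:tel} is at most $\frac12(2-\log3)$, so $I_c(\NQS^{\otimes n})\le\frac n4(2-\log3)$. The claim follows from~\eqref{eq:lsd}.

\section{Proof of Proposition~\ref{prop:ent}}\label{app:d}

We may assume $S(\pi\|\bar\pi)<\infty$. Fix an input to $n$ uses, with reference $R$, and write $B$ for all the outputs. Let $\omega$ and $\bar\omega$ be the states of $RB$ obtained with $\pi$ and with $\bar\pi$. The state $\bar\omega$ is a mixture of product states, so $\bar\omega\le I_R\otimes\bar\omega_B$. Then
\begin{align*}
S(\omega_B)-S(\omega)&\le S(\omega\|I_R\otimes\bar\omega_B)\\
&\le S(\omega\|\bar\omega)\le nS(\pi\|\bar\pi).
\end{align*}
The first inequality is $S(\omega_B\|\bar\omega_B)\ge0$, and the second is the operator monotonicity of the logarithm; these two steps are from~\cite{PVP}. The third is data processing, since one channel maps $\pi^{\otimes n}$ to $\omega$ and $\bar\pi^{\otimes n}$ to $\bar\omega$.

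\end{document}
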